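\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,times}
\usepackage[colorlinks,citecolor=blue,linkcolor=magenta]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ac}{\mathsf{AC}^0}
\newcommand{\Stab}{\operatorname{Stab}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\fS}{\mathfrak{F}}

\title{Low-Degree Learning under Mean-Field Spin Glasses\\ at Every Temperature}
\author{Claude}
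\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chandrasekaran, Gaitonde, Moitra and Vasilyan showed that the low-degree algorithm learns constant-depth circuits under a wide range of rapidly mixing Ising models, including the Sherrington--Kirkpatrick model at inverse temperature $\beta<1/2$. We show that for mean-field spin glasses no condition on the temperature is needed. For the Sherrington--Kirkpatrick model and every finite mixture of $p$-spin models, at any fixed temperature and external field, with high probability every $\ac$ function is approximated under the Gibbs measure by a polynomial of polylogarithmic degree. Hence $\ac$ is agnostically learnable in quasipolynomial time throughout the spin glass phase, where sampling is believed to be hard.

The main step is a structure theorem. After a Gaussian observation of polylogarithmic strength and the removal of a small amount of mass, the centered correlation of \emph{every} set of up to polylogarithmically many spins is exponentially small in the size of the set. The proof uses neither mixing nor the Parisi formula.
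\end{abstract}

\section{Introduction}

The low-degree algorithm of Linial, Mansour and Nisan \cite{LMN} learns a function by fitting a polynomial to its examples. In the $\ell_1$ form of Kalai, Klivans, Mansour and Servedio \cite{KKMS}, it tolerates arbitrary label noise and needs no description of the input distribution $\mu$. It asks only that each target function be close, under $\mu$, to a polynomial of low degree. For $\ac$ circuits, polylogarithmic degree suffices when $\mu$ is a product distribution \cite{LMN,BOW}. For worst-case $\mu$, even depth two requires degree $\Omega(n^{1/3})$ \cite{MP}. The problem is to find out on which side natural correlated distributions fall.

Kanade and Mossel \cite{KM} proposed rapid mixing as the property to look for. Chandrasekaran, Gaitonde, Moitra and Vasilyan \cite{CGMV} recently carried this program a long way. They used localization schemes to turn a Poincar\'e inequality for all pinnings of an Ising model into polynomial approximations. Their main dense example is the Sherrington--Kirkpatrick (SK) model, which they handle for $\beta<1/2$ using a theorem of Wang \cite{Wang}. They single out the zero-field SK model up to the critical point $\beta=1$ as a case that their assumptions miss.

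Beyond $\beta=1$ the obstacle is of a different kind. Replica symmetry breaks, stable algorithms cannot sample \cite{EMS}, and at low enough temperature the Glauber dynamics takes exponential time \cite{Sellke}. No improvement in mixing estimates can cover this whole regime. This leaves a basic question:
\begin{center}
\parbox{0.8\textwidth}{\centering\emph{Does the low-degree algorithm stop working when the distribution becomes a glass?}}
\end{center}

We show that for $\ac$ it does not. Fix an integer $P\ge2$, numbers $\beta_2,\dots,\beta_P\ge0$ that are not all zero, and $h\in\mathbb R$. The \emph{mixed $p$-spin model} is the random distribution $\mu(x)\propto e^{H(x)}$ on $\{\pm1\}^n$ with
\begin{equation}\label{eq:model}
H(x)=h\sum_i x_i+\sum_{T\subseteq[n],\ 2\le|T|\le P}\frac{\beta_{|T|}}{n^{(|T|-1)/2}}\,g_T\,x_T,\qquad x_T=\prod_{i\in T}x_i,
\end{equation}
where the $g_T$ are independent standard Gaussians. The SK model is the case $P=2$, $\beta_2=\beta$.

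\begin{theorem}[Low-degree approximation at every temperature]\label{thm:main}
There is a constant $C$, depending only on the parameters of \eqref{eq:model}, such that for all large $n$ the following holds with probability at least $1-1/n$ over $g$. For every circuit $f$ of depth $d$ and size $s\ge n$, and every $\varepsilon\in(0,1/2)$, there is a polynomial $\tilde f$ with
\[
\E_\mu|f-\tilde f|\le\varepsilon\qquad\text{and}\qquad \deg\tilde f\le O_d\big((\log s)^{Cd}/\varepsilon^{C}\big).
\]
Consequently, $\ell_1$ polynomial regression agnostically learns polynomial-size depth-$d$ circuits under $\mu$ to error $\mathsf{opt}+\varepsilon$ in time $\exp\big((\log n)^{O(d)}/\varepsilon^{O(1)}\big)$.
\end{theorem}

The circuit may depend on the disorder $g$, and it may have far more gates than the model has couplings. The learner knows nothing about $g$. Table~\ref{tab} compares the theorem with earlier bounds.

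\begin{table}[h]
\centering
\begin{tabular}{llll}
\toprule
Distribution & Temperature & Degree, for fixed depth $d$ & Reference\\
\midrule
Product & -- & $O((\log s)^{d-1}\log(1/\varepsilon))$ & \cite{LMN,BOW,Tal}\\
SK & $\beta<1/2$ & $O((\log s)^{d-1}\log(1/\varepsilon))$ & \cite{CGMV,Wang}\\
SK and mixed $p$-spin & any & $(\log s)^{O(d)}/\varepsilon^{O(1)}$ & Theorem~\ref{thm:main}\\
\bottomrule
\end{tabular}
\caption{Degree sufficient to approximate circuits of size $s$ and depth $d$ to error $\varepsilon$.}\label{tab}
\end{table}

The proof replaces mixing by a static condition on moments.

\begin{definition}[$K$-factorized]\label{def:fact}
A distribution $\nu$ on $\{\pm1\}^n$ is \emph{$K$-factorized} if there is $m\in(-1,1)^n$ such that
\[
\bigg|\,\E_\nu\prod_{i\in S}\frac{x_i-m_i}{1-m_i^2}\,\bigg|\le K^{-|S|}\qquad\text{for every $S\subseteq[n]$ with }|S|\le K.
\]
\end{definition}

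For polylogarithmic $K$ this is far weaker than bounded independence. For example, the covariance matrix of $\nu$ may have eigenvalues of order $n/K^2$. Our main structural result says that a spin glass is essentially a mixture of such distributions, and that a weak observation tells us which component we are in.

\begin{theorem}[Factorized states, informal; see Theorem~\ref{thm:states}]
Let $X\sim\mu$ and $\log n\le R\le n^{c}$, for a small constant $c>0$. Observe the low-order monomials of $X$ through a Gaussian channel of total signal-to-noise ratio $\mathrm{poly}(R)$. With high probability over $g$, one can discard a $1/R$ fraction of the total mass so that every remaining posterior is $R$-factorized.
\end{theorem}

To use this, we prove a robust form of Braverman's theorem \cite{Braverman}.

\begin{theorem}[Factorization implies approximation, informal; see Theorem~\ref{thm:approx}]
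If $\nu$ is $K$-factorized with $K=(\log(s/\varepsilon))^{O(d)}$, then every circuit of size $s$ and depth $d$ is $\varepsilon$-close in $L^1(\nu)$ to a polynomial of degree at most $K$.
\end{theorem}

Theorem~\ref{thm:main} is weaker than the high-temperature results of \cite{CGMV} in two ways. Its dependence on $1/\varepsilon$ is polynomial rather than logarithmic, with large exponents that we have not optimized. It also uses properties special to circuits, and we make no claim about halfspaces or monotone functions at low temperature.

\section{Technical Overview}

This section is informal, and the proofs do not rely on it.

\medskip\noindent\textbf{Notation.} Logarithms are natural, $|v|$ is the Euclidean norm, and circuits take values in $\{0,1\}$. From Section~\ref{sec:states} on, $C$ denotes a constant that depends only on the parameters of \eqref{eq:model} and may change from line to line, and $n$ is large in terms of these parameters.

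\subsection{Why is the pinning lemma not enough?}

For any distribution, a little side information makes \emph{most} small sets of coordinates nearly independent \cite{Montanari,RagTan}. This is of no direct use against a circuit, which can concentrate on the exceptional sets. We need a bound for every set $S$, and here the disorder must help.

The cavity method suggests how. Delete the spins in $S$. Their couplings to the rest are then fresh Gaussians, and the $|S|$-point correlation is governed by moments of order about $|S|$ of the centered overlap between two samples of the remaining system. To get a bound $R^{-|S|}$ for all $|S|\le R$, the overlap must concentrate with failure probability below $e^{-R}$.

The pinning lemma gives failure probability only $1/\mathrm{poly}(R)$. A posterior might contain a tight cluster of mass $1/n$. The pinning lemma does not see this cluster, but it dominates the high-order correlations, and an approximating polynomial can be enormous on it. Observing more does not obviously help, since lighter clusters may then be promoted to take its place.

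\subsection{Trimming, and ghost spins}

We remove such clusters by a test. Make a second, much stronger Gaussian observation of $X$, and discard $X$ if this observation has abnormally \emph{high} likelihood. Points of a heavy cluster fail the test, since they produce observations that are likely under the whole cluster. A change of measure shows that what remains is concentrated in every direction, with the exponential tails that we need (Lemma~\ref{lem:conc}).

The test creates a new problem. It depends on the disorder, including the couplings of the spins in $S$. So it can favor particular patterns on $S$ and create the very correlations that we want to exclude. Softening the threshold makes this effect small, but we need it to be exponentially small in $|S|$.

We therefore add many artificial \emph{ghost spins}, with random fields and couplings, before running the test. The likelihood is a symmetric function of the fields acting on the ghosts and on the spins of $S$. A bounded symmetric function of $N$ independent variables has correlation at most $(\ell/N)^{\ell/2}$ with a normalized product of centered functions of $\ell$ of them. This is the decay we want. A high-order Gaussian interpolation then turns this bound on the mean into a bound on high moments over the disorder, which permits a union bound over all $S$ (Proposition~\ref{prop:cavity}).

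\subsection{From factorization to polynomials}

Let $f^{=a}$ be the degree-$a$ part of a circuit under the product measure with means $m$. We want $\E_\nu(f^{=a})^2$ to decay in $a$. Random restrictions control the contribution of each moment of $\nu$ to the generating function $\sum_a\rho^a\E_\nu(f^{=a})^2$, even for $\rho$ slightly above $1$. Since the terms are nonnegative, this would finish the proof if moments of all orders were small. We control only orders up to $K$. To remove the others while keeping positivity, we evaluate level $a$ under a noisy version of $\nu$ whose noise rate grows with $a$. Chebyshev's extremal inequality then removes the noise at low levels.

Finally, we average the polynomials for the different states over the observation. This costs little degree because the observation is weak.

\section{Further Related Work}

\noindent\textbf{Learning under Gibbs measures.} Besides \cite{KM,CGMV}, Feng, Yang, Yu and Zhang \cite{FYYZ} learn $\ac$ under bounded-degree graphical models that have efficient local samplers. For the SK model with $\beta<1$, a polynomial-time sampler \cite{LSS} and a spectral gap \cite{OpenAI} have recently been announced. We take two ideas from \cite{CGMV}: that localization interacts well with polynomial degree, and that circuits should be measured by their noise stability at $\rho>1$.

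\medskip\noindent\textbf{Pseudorandomness for $\ac$.} Braverman \cite{Braverman} proved that polylogarithmic independence fools $\ac$, by combining Fourier truncation with probabilistic polynomials. The last step of Theorem~\ref{thm:approx} adapts his argument. Bounding the effect of small moments by Fourier growth goes back to Raz and Tal \cite{RazTal}, among others. Some care with the moment condition is necessary, since Aaronson \cite{Aaronson} showed that multiplicatively almost $k$-wise independent distributions need not fool $\ac$.

\medskip\noindent\textbf{Pure states and localization.} Asymptotic pure state decompositions for models that satisfy the Ghirlanda--Guerra identities are due to Talagrand \cite{TalagrandPure} and Jagannath \cite{Jagannath}; see also Panchenko \cite{Panchenko}. Wee and Tatikonda \cite{WT} study the approximate independence of a given set of spins. Theorem~\ref{thm:states} differs in holding for the unperturbed model, at finite $n$, and simultaneously for all sets of growing size. Our observation process is Eldan's stochastic localization \cite{Eldan}, in the form given by El Alaoui and Montanari \cite{EM}. The cavity method and Gaussian interpolation are standard \cite{TalagrandBook}. Discarding outputs of atypically high likelihood is familiar from information theory \cite{HV}, and the ghost spins are in the spirit of stochastic stability \cite{AC}.

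\section{Useful Definitions}

Let $\pi$ be the product distribution with means $m\in(-1,1)^n$. Put
\[
\bar x_i=x_i-m_i,\qquad v_i=1-m_i^2,\qquad \psi_i=\bar x_i/v_i,
\]
and write $\bar x_S$ and $\psi_S$ for products over $S$. These two bases are dual under $\pi$. So for any distribution $\nu$ and function $F$,
\begin{equation}\label{eq:dual}
\E_\nu F=\sum_S\nu_S\,\E_\pi[F\bar x_S],\qquad\text{where }\nu_S=\E_\nu\psi_S .
\end{equation}
Let $f^{=a}$ be the component of $f$ in the span of $\{\bar x_S:|S|=a\}$, and let $f^{\le k}=\sum_{a\le k}f^{=a}$. If $|f|\le1$ then $\|f^{=a}\|_\infty\le(2n)^a$. For $z\in\mathbb C$ and $\rho\ge0$, set $T_zf=\sum_az^af^{=a}$ and $\Stab_\rho(f)=\sum_a\rho^a\E_\pi(f^{=a})^2$.

We use three known results. The first is a restatement of a bound in \cite[Section 8]{CGMV}, which combines the theorems of Tal \cite{Tal} and of Blais, O'Donnell and Wimmer \cite{BOW}.

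\begin{fact}\label{fact:stab}
There is $\gamma=\gamma(s,d)\in(0,1/100)$ with $1/\gamma\le2^{O(d)}(\log s)^{d-1}$ such that $\Stab_{(1+63\gamma)^2}(f)\le3$ for every product distribution and every circuit $f$ of size at most $s$ and depth at most $d$.
\end{fact}

\begin{fact}[{\cite{Braverman}; see \cite[Lemma 9]{HS}}]\label{fact:brav}
Let $f$ be a circuit of size $s$ and depth $d$, let $\varepsilon_0>0$, and fix a distribution on inputs. There are a polynomial $Q$ and a circuit $\cE$ such that $\Pr[\cE=1]\le\varepsilon_0$ and $Q=f$ wherever $\cE=0$. Both $\deg Q$ and $\log\|Q\|_\infty$ are at most $(\log(s/\varepsilon_0))^{O(d)}$, and $\cE$ has depth $d+3$ and size $\mathrm{poly}(s\log(1/\varepsilon_0))$.
\end{fact}

\begin{fact}[\cite{KKMS}]\label{fact:kkms}
If every function in a class is $\varepsilon$-close in $L^1(\mu)$ to a polynomial of degree $k$, then $\ell_1$ regression agnostically learns the class under $\mu$ to error $\mathsf{opt}+O(\varepsilon)$ in time $\mathrm{poly}(n^k/\varepsilon)$.
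\end{fact}

\section{Polynomial Approximation from Factorization}

\begin{theorem}\label{thm:approx}
For $s\ge n$ and $\varepsilon\in(0,1/2)$ there are integers $k\le K\le O_d\big((\log(s/\varepsilon))^{O(d)}\big)$ with the following property. If $\nu$ is $K$-factorized with means $m$, then $\E_\nu|f-f^{\le k}|\le\varepsilon$ for every circuit $f$ of size $s$ and depth $d$.
\end{theorem}

\subsection{Decay of the levels}

\begin{lemma}\label{lem:kernel}
Let $f$ and $\gamma$ be as in Fact~\ref{fact:stab}. For $0\le\rho\le1+\gamma$,
\[
\sum_S(\gamma/6)^{|S|}\,\Big|\sum_a\rho^a\,\E_\pi\big[(f^{=a})^2\,\bar x_S\big]\Big|\le\sqrt{3\,\E_\pi f}.
\]
\end{lemma}

\begin{proof}
The inner sum is the average of $\E_\pi[T_zf\cdot T_{\bar z}f\cdot\bar x_S]$ over the circle $|z|^2=\rho$. We show that for two such circuits $f,f'$ and $\rho=|z|^2\in[1,1+\gamma]$,
\begin{equation}\label{eq:bilinear}
\sum_S(\gamma/6)^{|S|}\big|\E_\pi[T_zf\cdot T_{\bar z}f'\cdot\bar x_S]\big|\le(9\,\E_\pi f\cdot\E_\pi f')^{1/4}.
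\end{equation}
This also settles $\rho<1$. Indeed, $T_z=T_{z/|z|}T_{|z|}$, the function $T_{|z|}f$ is an average of restrictions of $f$ whose means average to $\E_\pi f$, and the fourth root is concave.

Let $\omega$ be a random restriction with independent coordinates. It leaves $i$ free with probability $\gamma v_i$ and sets it to $\pm1$ with probability $(1-\gamma v_i\pm m_i)/2$. Filling the free coordinates uniformly gives a sample from $\pi$. Write $\hat f_\omega$ for the uniform Fourier coefficients of the restricted function.

For fixed $S$, the bilinear form in \eqref{eq:bilinear} is a tensor product of forms in one variable. To compute them, take $f=f_0+f_1x_i$ and $f'=f_0'+f_1'x_i$.
\begin{itemize}
\item If $i\notin S$, the form is $\E_\pi[ff']+(\rho-1)v_if_1f_1'$. This is the expectation over $\omega$ of a quantity that equals $f(\omega_i)f'(\omega_i)$ when $i$ is set and $f_0f_0'+\lambda f_1f_1'$ when $i$ is free. Here $\lambda=1+(\rho-1)/\gamma\in[1,2]$.
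\item If $i\in S$, then $\E_\pi\bar x_i^3=-2m_iv_i$ shows that the form is
$v_i\big(\bar zf_0f_1'+zf_1f_0'+m_i(z+\bar z-2\rho)f_1f_1'\big)$.
After multiplication by $\gamma/6$, this is $\Pr[i\text{ is free}]$ times a form whose three coefficients have modulus at most $1$.
\end{itemize}
Take absolute values and sum over $S$. Each free coordinate contributes a matrix of coefficients that is entrywise at most $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)\le\left(\begin{smallmatrix}1&2\\2&4\end{smallmatrix}\right)$. So the left side of \eqref{eq:bilinear} is at most $\E_\omega\|f_\omega\|_*\|f'_\omega\|_*$, where $\|F\|_*=\sum_A2^{|A|}|\hat F(A)|$.

A nonzero $\{0,1\}$-valued $F$ of degree $j$ has Fourier coefficients in $2^{-j}\mathbb Z$. Hence $\sum_A|\hat F(A)|\le2^j$, and some coefficient at level $j$ has square at least $4^{-j}$. Thus $\|F\|_*^2\le16^j\le\sum_A64^{|A|}\hat F(A)^2$. The identity in the first item holds for all $\rho$. Using it with $\lambda=64$, and then Cauchy--Schwarz, gives
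\[
\E_\omega\|f_\omega\|_*^2\le\Stab_{1+63\gamma}(f)\le\sqrt{\E_\pi f\cdot\Stab_{(1+63\gamma)^2}(f)}\le\sqrt{3\,\E_\pi f}.
\]
One more application of Cauchy--Schwarz proves \eqref{eq:bilinear}.
\end{proof}

\begin{proposition}\label{prop:levels}
Let $f$ and $\gamma$ be as in Fact~\ref{fact:stab}, let $k\ge1$, and let $\nu$ be $K$-factorized with $K\ge6000\,k\gamma^{-2}\log(2n)$. Then for all $a\le k$,
\[
\E_\nu(f^{=a})^2\le\big(4\sqrt{\E_\pi f}+e^{-K}\big)\,e^{-\gamma a/2}.
\]
\end{proposition}

\begin{proof}
For $\tau\in[0,1]$, draw a sample from $\nu$ and redraw each coordinate from $\pi$ with probability $1-\tau$. The resulting distribution has moments $\tau^{|S|}\nu_S$. By \eqref{eq:dual}, the mean of $(f^{=a})^2$ under it is
\[
q_a(\tau)=\sum_{|S|\le2a}\tau^{|S|}\nu_S\,\E_\pi\big[(f^{=a})^2\bar x_S\big].
\]
This is a polynomial of degree at most $2a$ that is nonnegative on $[0,1]$. Let $M=K/(10\log(2n))$. Exchanging the sums gives
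\begin{equation}\label{eq:damped}
\sum_a(1+\gamma)^aq_a(\tau e^{-a/M})=\sum_S\tau^{|S|}\nu_S\sum_a\big((1+\gamma)e^{-|S|/M}\big)^a\,\E_\pi\big[(f^{=a})^2\bar x_S\big].
\end{equation}

For $j\le K$, the sets of size $j$ have $|\nu_S|\le(\gamma/12)^j$. By Lemma~\ref{lem:kernel} they contribute at most $2^{-j}\sqrt{3\E_\pi f}$. For $|S|>K$ we have $e^{-|S|/M}\le(2n)^{-10}$, and only levels $a\ge|S|/2$ occur. Since $\|\psi_i\|_\infty\E_\pi|\bar x_i|\le2$, we always have $|\nu_S\E_\pi[(f^{=a})^2\bar x_S]|\le2^{|S|}(2n)^{2a}$. So these sets contribute at most
\[
\sum_{a>K/2}2^a\cdot2a\,(2n)^{4a}(2n)^{-10a}\le e^{-K}.
\]
Hence \eqref{eq:damped} is at most $B:=4\sqrt{\E_\pi f}+e^{-K}$. Its terms on the left are nonnegative, so $0\le q_a\le Be^{-3\gamma a/4}$ on $[0,e^{-a/M}]$.

By Chebyshev's extremal inequality, a polynomial of degree $j$ that is bounded by $1$ on $[-1,1]$ is at most $e^{j\sqrt{2\delta}}$ at $1+\delta$. We apply this with $j=2a$ and $\delta=2(e^{a/M}-1)\le4a/M$. Since $a\le k\le\gamma^2M/512$, we get
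$q_a(1)\le Be^{-3\gamma a/4}e^{2a\sqrt{8a/M}}\le Be^{-\gamma a/2}$.
\end{proof}

\subsection{Identifying the limit}

Proposition~\ref{prop:levels} shows that the truncations of $f$ stabilize in $L^2(\nu)$. It remains to show that they stabilize near $f$.

\begin{proof}[Proof of Theorem~\ref{thm:approx}]
By decreasing $\varepsilon$, we may assume that $s/\varepsilon$ exceeds a constant depending on $d$. Apply Fact~\ref{fact:brav} to the distribution $(\nu+\pi)/2$ with $\varepsilon_0=(\varepsilon/s)^5$, and let $k_1=\deg Q$. Take $\gamma$ small enough that Fact~\ref{fact:stab} covers $f$, $\cE$, $1-\cE$, $f\cE$ and their restrictions. Then $1/\gamma\le(\log(s/\varepsilon))^{O(d)}$. We choose $k\ge k_1$ below and set $K=\lceil6000k\gamma^{-2}\log(2s/\varepsilon)\rceil$. Unmarked norms are in $L^2(\nu)$.

First, truncation almost commutes with multiplication by a monomial. Let $F=1-\cE$ and $|T|\le k_1$. Write $F=\sum_{\omega\in\{\pm1\}^T}I_\omega F_\omega$, where $I_\omega$ is the indicator of $x_T$'s variables taking the values $\omega$, and $F_\omega$ is the restriction. The two factors use disjoint variables, so
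\[
I_\omega F_\omega^{\le k}-(I_\omega F_\omega)^{\le k}=\sum_{j\le|T|}I_\omega^{=j}\sum_{k-j<a\le k}F_\omega^{=a}.
\]
We have $\sum_j\|I_\omega^{=j}\|_\infty\le2^{k_1}$, and $\|F_\omega^{=a}\|\le3e^{-\gamma a/4}$ by Proposition~\ref{prop:levels}. Also $x_TI_\omega=\pm I_\omega$. Comparing both $(x_TF)^{\le k}$ and $x_TF^{\le k}$ with $x_T\sum_\omega I_\omega F_\omega^{\le k}$ gives
\[
\|(x_TF)^{\le k}-x_TF^{\le k}\|\le30\gamma^{-1}4^{k_1}e^{-\gamma(k-k_1)/4}.
\]
The absolute values of the coefficients of $Q$ sum to at most $(2n)^{k_1}\|Q\|_\infty$. So for a suitable $k=(\log(s/\varepsilon))^{O(d)}$, the function $\Delta=(QF)^{\le k}-QF^{\le k}$ has norm at most $\varepsilon/2$.

Now $f=f\cE+QF$, and hence $f^{\le k}=(f\cE)^{\le k}+Q\cdot(1-\cE^{\le k})+\Delta$. Where $\cE=0$ we have $Q=f\in\{0,1\}$. Where $\cE=1$ we use Cauchy--Schwarz. This gives
\[
\E_\nu|f-f^{\le k}|\le\|(f\cE)^{\le k}\|+\|\cE^{\le k}\|+\|\Delta\|+\sqrt{2\varepsilon_0}\,\big(1+\|f^{\le k}\|\big).
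\]
Since $\E_\pi\cE\le2\varepsilon_0$ and $e^{-K}\le\varepsilon_0$, Proposition~\ref{prop:levels} bounds the right side by $\varepsilon/2+O(\varepsilon_0^{1/4}/\gamma)\le\varepsilon$.
\end{proof}

\section{Factorized States at Every Temperature}\label{sec:states}

Define the feature vector
\[
\Phi(x)=\big(\beta_{|T|+1}\,n^{-|T|/2}\,x_T\big)_{1\le|T|\le P-1}.
\]
Its norm $b\le C$ does not depend on $x$. For the SK model, $\Phi(x)=\beta x/\sqrt n$. Let $X\sim\mu$ and $Y_t=t\Phi(X)+B_t$, where $B$ is an independent standard Brownian motion. Set
\[
w_y(x)=e^{H(x)+\ip y{\Phi(x)}},\qquad Z(y)=\sum_xw_y(x),\qquad\mu_y=w_y/Z(y).
\]
The posterior of $X$ given the path up to time $t$ is $\mu_{Y_t}$.

Fix an integer $R$ and put
\[
\log n\le R\le n^{1/(1200P)},\qquad\eta=R^{-60P},\qquad N=\eta^{-4},\qquad\Lambda=\eta^{-8}.
\]
Then $n\ge\eta^{-20}$, and $R$ exceeds every constant $C$ below.

\begin{theorem}\label{thm:states}
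With probability at least $1-n^{-2}$ over $g$, there are an integer $t\in[\Lambda,\eta^{-17}]$ and a random weight $A\in[0,1]$ with the following properties, where $O=(Y_{t-\Lambda},Y_t)$.
\begin{enumerate}
\item $A$ is a function of $(Y_v)_{v\le t+\Lambda+N}$ and of independent randomness, and $\E A\ge1-1/R$.
\item Almost surely, the measure $x\mapsto\E[A\one_{X=x}\mid O]$ is zero or a multiple of an $R$-factorized distribution.
\end{enumerate}
\end{theorem}

\subsection{The trimmed posterior}

Given $t$, let $y=Y_t$ and $W=Y_{t+\Lambda}-Y_t$. For $l\in[N]$, draw $\vartheta_l\sim\cN(0,R^6)$ and a random sign with mean $\tanh\vartheta_l$, independently of everything else. Let $\zeta_l$ be this sign times $Y_{t+\Lambda+l}-Y_{t+\Lambda+l-1}$. We think of $(\vartheta_l,\zeta_l)$ as the field and couplings of the $l$-th ghost.

Under the \emph{null law}, $W\sim\cN(0,\Lambda I)$, $\vartheta_l\sim\cN(0,R^6)$ and $\zeta_l\sim\cN(0,I)$ are independent. Given $X=x$, the true law of $(W,\vartheta,\zeta)$ has density
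\begin{equation}\label{eq:lr}
\Omega\cdot e^{\ip W{\Phi(x)}}\prod_{l}2\cosh\big(\vartheta_l+\ip{\zeta_l}{\Phi(x)}\big),\qquad\Omega=\frac{e^{-(\Lambda+N)b^2/2}}{\prod_l2\cosh\vartheta_l},
\end{equation}
with respect to the null law.

Fix a smooth $\varphi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,0]$, vanishes on $[R^3,\infty)$, and has $|\varphi^{(j)}|\le1$ for $j\le2R^2$. To construct it, convolve the indicator of $(-\infty,R^3/2]$ with $2R^2$ copies of the uniform density on $[-1,1]$ and with a smooth bump. For an integer threshold $u$, define
\[
\tilde Z=\sum_xw_{y+W}(x)\prod_l2\cosh\big(\vartheta_l+\ip{\zeta_l}{\Phi(x)}\big),\qquad
\chi_{y,u}(x)=\E\big[\varphi(\log\tilde Z-u)\mid X=x,\ Y_t=y\big].
\]
The \emph{trimmed posterior} is $\nu_{y,u}\propto w_y\,\chi_{y,u}$.

Call $(y,u)$ \emph{good} if there is a point $c_0$ in the convex hull of the vectors $\Phi(x)$ such that
\begin{itemize}
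\item[(G1)] $\mu_y\big(\ip{\Phi-c_0}{c_0}<-\eta^3\big)\le e^{-R^7}$,
\item[(G2)] $0\le u-\log Z(y)\le\Lambda(b^2+|c_0|^2)/2+3\eta^3\Lambda$,
\item[(G3)] $\E_{\mu_y}\chi_{y,u}\ge1/2$.
\end{itemize}

\begin{lemma}\label{lem:good}
For every $g$ there are an integer $t\in[\Lambda,\eta^{-17}]$ and an integer-valued function $u=u(O)$ such that $(y,u)$ is good with probability at least $1-C\sqrt\eta$, and $\E\varphi(\log\tilde Z-u)\ge1-C\sqrt\eta$.
\end{lemma}

\begin{proof}
The process $M_v=\E[\Phi(X)\mid Y_v]$ is a martingale bounded by $b$, and it is the drift of $Y$ in its own filtration. By pigeonhole there is an integer $t$ in the stated range with $\E|M_{t+\Lambda}-M_{t-\Lambda}|^2\le C\eta^9$. Let $c_0=M_{t-\Lambda}$.

Consider either of the increments $W'=Y_t-Y_{t-\Lambda}$ and $W$, conditioned on the path before it. By Girsanov's theorem, its relative entropy from $\cN(\Lambda c_0,\Lambda I)$ has expectation at most $C\Lambda\eta^9=C\eta$. By Pinsker's inequality, its expected total variation distance from this Gaussian is at most $C\sqrt\eta$.

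It follows that the event $\ip{W'-\Lambda c_0}{c_0}\ge-\eta^3\Lambda/2$, which is determined by $O$, has probability at least $1-C\sqrt\eta$. On the other hand, condition on $Y_{t-\Lambda}$ and on any $X$ with $\ip{\Phi(X)-c_0}{c_0}<-\eta^3$. Then the event has probability at most $e^{-\eta^6\Lambda/C}\le e^{-2R^7}$. Markov's inequality now gives (G1) with probability at least $1-C\sqrt\eta$.

Relative to $\cN(0,\Lambda I)$, the law of $W$ given $O$ has density $e^{-\Lambda b^2/2}Z(y+W)/Z(y)$, and $\cN(\Lambda c_0,\Lambda I)$ has density $e^{\ip W{c_0}-\Lambda|c_0|^2/2}$. By the total variation bound, with probability at least $1-C\sqrt\eta$ the first density is at most twice the second and $\ip W{c_0}\le\Lambda|c_0|^2+\eta^3\Lambda/2$. In that case
\[
\log Z(y+W)\le\log Z(y)+\Lambda(b^2+|c_0|^2)/2+\eta^3\Lambda.
\]
Next, $\log(\tilde Z/Z(y+W))$ is nonnegative. Given $X$, $O$, $W$ and $\vartheta$, the mean of $\tilde Z/Z(y+W)$ is at most $\prod_lCe^{|\vartheta_l|}$. So the logarithm has expectation at most $CNR^3$, and it exceeds $\eta^3\Lambda$ with probability at most $CR^3\eta$.

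Take $u=\lceil\log Z(y)+\Lambda(b^2+|c_0|^2)/2+2\eta^3\Lambda\rceil$. Then (G2) holds, and $\log\tilde Z\le u$ with probability at least $1-C\sqrt\eta$. Markov's inequality gives (G3).
\end{proof}

\subsection{Removing a set of spins}

Fix $S\subseteq[n]$ with $1\le\ell=|S|\le R$, and let $x^\circ$ denote the spins outside $S$. Split a vector indexed by sets $T$ as $v=v^\circ+v^\bullet$, where $v^\circ$ is supported on the sets disjoint from $S$. Then $\sigma=\Phi(x)^\circ$ depends only on $x^\circ$. Its norm $b_\circ$ is constant, and $|\Phi(x)^\bullet|^2=b^2-b_\circ^2\le C\ell/n$.

Let $H^\circ$ be the sum of the terms of $H$ that avoid $S$. Put $w^\circ_y(x^\circ)=e^{H^\circ+\ip y\sigma}$ and $Z^\circ(y)=\sum_{x^\circ}w_y^\circ(x^\circ)$. With $g_i=(g_{T\cup\{i\}})_{T\not\ni i}$, we have
\begin{equation}\label{eq:cavity}
w_y(x)=w_y^\circ(x^\circ)\exp\Big(\sum_{i\in S}x_i\big(h+\ip{g_i}\sigma\big)+V(x)\Big).
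\end{equation}
Here $V$ consists of $\ip y{\Phi(x)^\bullet}$ and the terms of $H$ that meet $S$ at least twice. The exponent in \eqref{eq:cavity} averages to zero over the spins in $S$. By Jensen's inequality, $w^\circ_y(x^\circ)$ is at most the sum of $w_y(x)$ over these spins. In particular $\tilde Z\ge Z(y+W)\ge Z^\circ(y+W)$. So $\varphi(\log\tilde Z-u)$ vanishes outside the event
\[
\cC=\{Z^\circ(y+W)\le e^{u+R^3}\}.
\]

For $u\ge\log Z^\circ(y)$, define the positive measure
\[
G(x^\circ)=w^\circ_y(x^\circ)\Pr_{W\sim\cN(\Lambda\sigma,\Lambda I)}[\cC].
\]
Let $|G|$ be its total mass, and let $c=c^S$ be the mean of $\sigma$ under $G/|G|$. Write $c=|c|\hat c$ with $\hat c=\hat c^\circ$ a unit vector. For fixed $u$, all of these are determined by $\fS_S=(g_T,y_T)_{T\cap S=\emptyset}$. Call $G$ \emph{regular} if
\[
G\big(|\ip{\sigma-c}v|>\eta\big)\le e^{-R^6}|G|\qquad\text{for every unit vector }v.
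\]

\begin{lemma}\label{lem:conc}
If $(y,u)$ is good and $|G|\ge e^{-R^5}Z(y)$, then $G$ is regular and $|c-c_0^\circ|\le\eta/2$.
\end{lemma}

\begin{proof}
Write $c_1=c_0^\circ$, and note that $|c_0^\bullet|^2\le C\ell/n$. Fix a unit vector $v=v^\circ$, and let $v'=c_1+\eta v/3$ and $L(W)=\ip W{v'}-\Lambda|v'|^2/2$. A Gaussian change of measure and (G2) give
\begin{align*}
\sum_{x^\circ}w_y^\circ(x^\circ)\,\E_{W\sim\cN(\Lambda\sigma,\Lambda I)}\big[\one_\cC\,e^{L(W)}\big]
&=e^{-\Lambda b_\circ^2/2}\,\E_{W\sim\cN(\Lambda v',\Lambda I)}\big[\one_\cC\,Z^\circ(y+W)\big]\\
&\le Z(y)\,e^{\Lambda(|c_1|^2/2+4\eta^3)}.
\end{align*}
Consider the $x^\circ$ with $\ip{\sigma-c_1}{c_1}\ge-2\eta^3$ and $\ip{\sigma-c_1}v\ge\eta/3$. For these, $L(W)$ is Gaussian with variance at most $C\Lambda$ and mean
\[
\Lambda\Big(\frac{|c_1|^2}2+\ip{\sigma-c_1}{c_1}+\frac\eta3\ip{\sigma-c_1}v-\frac{\eta^2}{18}\Big)\ge\Lambda\Big(\frac{|c_1|^2}2-2\eta^3+\frac{\eta^2}{18}\Big).
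\]
So $L(W)\ge\Lambda(|c_1|^2/2+5\eta^3)$ except with probability $e^{-R^7}$. These $x^\circ$ therefore have $G$-mass at most $(e^{-R^7}+e^{-\eta^3\Lambda})Z(y)$. By (G1), the $x^\circ$ with $\ip{\sigma-c_1}{c_1}<-2\eta^3$ have mass at most $e^{-R^7}Z(y)$.

Applying this to $\pm v$, we get $G(|\ip{\sigma-c_1}v|\ge\eta/3)\le6e^{R^5-R^7}|G|$ for every unit $v$. Both claims follow, since $|\sigma-c_1|\le2b$.
\end{proof}

For $i\in S$, put $a_i=\ip{g_i}{\hat c}$ and $\theta_i^S=h+\ip{g_i}{c^S}$. The unnormalized correlation of the spins in $S$ is
\[
F=\sum_xw_y(x)\chi_{y,u}(x)\Psi(x),\qquad\Psi(x)=\prod_{i\in S}x_ie^{-\theta_i^Sx_i}.
\]
Let $\Pr_0$ be the law under which $g$ and $y\sim\cN(0,tI)$ are independent. The next estimate is the core of the argument. We prove it in Section~\ref{sec:cavity}, after deriving its consequences.

\begin{proposition}[Cavity estimate]\label{prop:cavity}
Let $t\le\eta^{-17}$ and $r=4PR$. Under $\Pr_0$, condition on $\fS_S$, fix $u$ such that $G$ is regular, and condition on $(a_i)_{i\in S}$ with $|a_i|\le R^2$. Then $\E F^r\le R^{-10r\ell}|G|^r$.
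\end{proposition}

\subsection{Proof of Theorem~\ref{thm:states}}

\noindent\textbf{Rare events.} Fix an integer $t\le\eta^{-17}$. For each $S$ with $1\le\ell\le R$ and each integer $u\in\log Z^\circ(y)+[0,2n]$, call the following events \emph{failures}:
\begin{itemize}
\item[(E1)] $Z(y)>e^nZ^\circ(y)$;
\item[(E2)] $\sum_xw_y(x)\chi_{y,u}(x)>e^{R^5}|G|/2$;
\item[(E3)] $\max_i|a_i|>R^2$, or $Z(y)<|G|\prod_{i\in S}\cosh\theta_i^S$;
\item[(E4)] $G$ is regular, $\max_i|a_i|\le R^2$, and $|F|>R^{-9\ell}|G|$;
\item[(E5)] for a given $i\in S$, both $|c^S-c^{\{i\}}|\le2\eta$ and $|\theta_i^S-\theta_i^{\{i\}}|>R^2\eta$.
\end{itemize}
If $u$ is too small for $c^{\{i\}}$ to be defined, we take (E5) to be empty. We claim that each failure has conditional $\Pr_0$-probability at most $R^{-R\ell}$, given $\fS_S$ for (E1)--(E4) and given $\fS_{\{i\}}$ for (E5). Under $\Pr_0$, the process $V$ is a centered Gaussian, independent of $\fS_S$ and of the $g_i^\circ$, with
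\begin{equation}\label{eq:V}
\E V(x)^2\le C(\ell^2+t\ell)/n\le\eta^2.
\end{equation}

By \eqref{eq:cavity}, the left sides of (E1) and (E2) have conditional means at most $C^\ell Z^\circ(y)$ and $C^\ell|G|$. So Markov's inequality handles both. In (E3), the $a_i$ are standard Gaussians. For its second part, use $w_y^\circ\ge G$ in \eqref{eq:cavity}, and apply Jensen's inequality with $x^\circ\sim G/|G|$ and independent spins $x_i$ of mean $\tanh\theta_i^S$. The terms $x_i\ip{g_i}{\sigma-c}$ average to zero, so
\[
Z(y)\ge|G|\,e^{\bar V}\prod_{i\in S}2\cosh\theta_i^S,
\]
where $\bar V$ is the average of $V$. By \eqref{eq:V}, $\bar V<-\log2$ has probability at most $e^{-1/(5\eta^2)}$. For (E4), apply Proposition~\ref{prop:cavity} and Markov's inequality, noting that $r$ is even. In (E5), the difference is $\ip{g_i}{c^S-c^{\{i\}}}$. The vector $g_i$ is independent of $\fS_{\{i\}}$, which determines both centers, so a Gaussian tail bound applies. This proves the claim.

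\medskip\noindent\textbf{Change of measure.} The true law of $(g,Y_t)$ has density $e^{-tb^2/2}Z(y)/Z(0)$ with respect to $\Pr_0$. We have $Z(0)\ge Z^\circ(0)$. By \eqref{eq:cavity} and Minkowski's inequality, $\E_0[Z(y)^2\mid\fS_S]^{1/2}\le C^\ell Z^\circ(y)$. Moreover $\E_0[e^{-tb^2/2}Z^\circ(y)/Z^\circ(0)]\le1$. The same holds with $\{i\}$ in place of $S$. By conditional Cauchy--Schwarz, each failure has true probability at most $C^\ell R^{-R\ell/2}$.

Since $R\ge\log n$, the sum of these probabilities over all $t$, $S$, $u$ and $i$ is at most $n^{-3}$. Hence, with probability at least $1-n^{-2}$ over $g$, for every $t$ the chance over $Y_t$ that some failure occurs is at most $1/n$.

Fix such a $g$, and take $t$ and $u$ from Lemma~\ref{lem:good}. Let $A=\varphi(\log\tilde Z-u)$ if $(y,u)$ is good and no failure occurs, and let $A=0$ otherwise. The first item of the theorem holds. It remains to show that $\nu=\nu_{y,u}$ is $R$-factorized in the former case.

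\medskip\noindent\textbf{Factorization.} By (G2) and the absence of (E1), our $u$ lies in the listed range for every $S$. By (G3) and the absence of (E2), $|G|\ge e^{-R^5}Z(y)$. So Lemma~\ref{lem:conc} shows that every $G$ is regular, and that $|c^S-c^{\{i\}}|\le\eta+C\sqrt{\ell/n}\le2\eta$ for $i\in S$.

For $m=\tanh\theta$ and $x=\pm1$, we have $(x-m)/(1-m^2)=xe^{-\theta x}\cosh\theta$. Let $\psi_i^S$ be this function of $x_i$ with $\theta=\theta_i^S$. By (G3) and the absence of (E3) and (E4),
\[
\Big|\E_\nu\prod_{i\in S}\psi_i^S\Big|\le\frac{2|F|\prod_i\cosh\theta_i^S}{Z(y)}\le2R^{-9\ell}.
\]

We now pass to the means $m_i=\tanh\theta_i^{\{i\}}$, which do not depend on $S$. By the absence of (E5), $\Delta_i=\theta_i^S-\theta_i^{\{i\}}$ satisfies $|\Delta_i|\le R^2\eta$. A direct calculation gives
\[
\psi_i^S=\kappa_i^2(\psi_i-\delta_i),\qquad\kappa_i=\cosh\Delta_i+m_i\sinh\Delta_i,\qquad\delta_i=\kappa_i^{-1}\sinh\Delta_i.
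\]
Hence $|\E_\nu\prod_{i\in S}(\psi_i-\delta_i)|\le4R^{-9\ell}$ and $|\delta_i|\le2R^2\eta$. Assume by induction that $|\nu_{S'}|\le R^{-|S'|}$ for all $S'\subsetneq S$. Expanding the product gives
\[
|\nu_S|\le4R^{-9\ell}+R^{-\ell}\big((1+2R^3\eta)^\ell-1\big)\le R^{-\ell}.
\]
This completes the proof.\qed

\section{Application to $\ac$}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By a union bound, with probability at least $1-1/n$ the conclusion of Theorem~\ref{thm:states} holds for every admissible $R$. Fix such a $g$. Given $f$ and $\varepsilon$, take $K$ from Theorem~\ref{thm:approx} with error $\varepsilon/3$, and let $R=\lceil\max\{K,\log n,3/\varepsilon\}\rceil$. We show that degree $R^{1200P}$ suffices, which is a bound of the stated form. If $R^{1200P}>n$ we take $\tilde f=f$, so assume that $R$ is admissible.

An $R$-factorized distribution is also $K$-factorized. Let $f_O$ be the truncation given by Theorem~\ref{thm:approx} for the distribution attached to $O$, or $0$ if the attached measure is zero. Define
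\[
f_1(x)=\E[A\,f_O(x)\mid X=x].
\]
By Jensen's inequality and Theorem~\ref{thm:states},
\[
\E_\mu|f-f_1|\le\E[1-A]+\E\big[A\,|f(X)-f_O(X)|\big]\le2\varepsilon/3.
\]

It remains to approximate $f_1$ by a polynomial. The polynomial $f_O$ has degree at most $R$, and its coefficients are bounded by $B=(2n)^{R+1}$. Let $L=t+\Lambda+N$. Given $Y_L$, the path up to time $L$ is independent of $X$. So there are functions $c_T$ with $|c_T|\le B$ such that
\[
f_1(x)=\sum_{|T|\le R}x_T\,\E_{\zeta\sim\cN(0,I)}\big[c_T(\zeta)\,e^{\ip\zeta v-|v|^2/2}\big],\qquad v=\sqrt L\,\Phi(x).
\]
Expand the exponential in Hermite polynomials of $\zeta$. The term of order $j$ in the expectation is a homogeneous polynomial of degree $j$ in $v$. By Cauchy--Schwarz, it has absolute value at most $B|v|^j/\sqrt{j!}$. Since $|v|^2\le C\eta^{-17}$, this is at most $B2^{-j}$ for $j>J=\eta^{-18}$.

Dropping these terms changes $f_1$ pointwise by at most $(2n)^{2R+1}2^{-J}\le1/R\le\varepsilon/3$. What remains is a polynomial in $x$ of degree at most $R+PJ\le R^{1200P}$. The learning guarantee follows from Fact~\ref{fact:kkms}.
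\end{proof}

\section{The Cavity Estimate}\label{sec:cavity}

We now prove Proposition~\ref{prop:cavity}, under the conditioning in its statement. Write $\theta_i=\theta_i^S$, so that $|\theta_i|\le R^3$. For a vector $v$, let $v^\perp$ be the projection of $v^\circ$ orthogonally to $\hat c$. Put $D=R\ell\le R^2$, so that $r\ell=4PD$.

We write $F^r$ as a product over $r$ copies of the system. We then interpolate to independent copies in which the spins of $S$ look like ghosts, and use a Taylor expansion of order $D$. Regularity controls the remainder, and symmetry controls the coefficients.

\subsection{The interpolation}

A \emph{configuration} is a pair $\alpha=(x,\xi)$ with ghost spins $\xi\in\{\pm1\}^N$. We call the $x_i$ with $i\in S$, together with the $\xi_l$, the \emph{new spins}. For a real function $\cH$ on configurations, let
\[
\cF(\cH)=\varphi\Big(\log\sum_\alpha e^{\cH(\alpha)}-u\Big)\sum_\alpha\Psi(x)e^{\cH(\alpha)}.
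\]
By \eqref{eq:lr} and \eqref{eq:cavity}, $F$ is the expectation of $\Omega\,\cF(\cK+U_1)$ over $(W,\vartheta,\zeta)$ drawn from the null law, where
\begin{align*}
\cK(\alpha)&=\log w_y^\circ(x^\circ)+\ip W\sigma+\sum_l\xi_l\big(\vartheta_l+\ip{\zeta_l}\sigma\big),\\
U_1(\alpha)&=\sum_{i\in S}x_i\big(\theta_i+a_i\ip{\sigma-c}{\hat c}+\ip{g_i^\perp}\sigma\big)+V(x)+\Big\langle W+\sum_l\xi_l\zeta_l,\ \Phi(x)^\bullet\Big\rangle.
\end{align*}
Here $U_1$ is independent of $(\cK,\Omega)$, since it involves only the $\bullet$-coordinates of $W$ and $\zeta$. A Gaussian integration shows that for each $x$,
\begin{equation}\label{eq:common}
\E\Big[\Omega\,\one_\cC\sum_\xi e^{\cK(x,\xi)}\Big]=e^{-(\Lambda+N)(b^2-b_\circ^2)/2}\,G(x^\circ)\le G(x^\circ).
\end{equation}

Take $r$ independent copies of $(W,\vartheta,\zeta)$, and let $\Omega^k,\cC^k,\cK^k,U_1^k$ be the resulting objects. The copies share the vectors $g_i^\perp$ and the process $V$. Define also
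\[
U_0^k(\alpha)=\sum_{i\in S}x_i\big(\tilde\vartheta_i^k+\ip{\tilde\zeta_i^k}\sigma\big),\qquad
\tilde\vartheta_i^k\sim\cN(\theta_i,\eta^2),\quad\tilde\zeta_i^k\sim\cN\big(0,I-(1-\eta^2)\hat c\hat c^\top\big),
\]
with all these variables independent. For $\tau\in[0,1]$, let $(U_\tau^k(\alpha))_{k,\alpha}$ be the Gaussian vector whose mean and covariance interpolate linearly between those of $U_0$ and $U_1$. We take it independent of the $\cK^k$ and $\Omega^k$. Set
\[
\Xi(\tau)=\E\prod_{k=1}^r\Omega^k\cF(\cH^k),\qquad\cH^k=\cK^k+U_\tau^k.
\]
Then $\Xi(1)=\E F^r$. Almost surely, $U_\tau^k$ averages to zero over the spins in $S$. So, by Jensen's inequality as before, $\cF$ and all its derivatives vanish at $\cH^k$ unless $\cC^k$ holds.

\medskip\noindent\textbf{Derivatives.} Gaussian integration by parts gives $\Xi^{(j)}(\tau)=\E\big[\prod_k\Omega^k\cdot\cD^j\prod_k\cF(\cH^k)\big]$. Here $\cD$ is the constant-coefficient operator
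\[
\cD=\sum_{k,\alpha}\mathsf m(\alpha)\,\partial^k_\alpha+\frac12\sum_{k,k',\alpha,\alpha'}\mathsf c^{kk'}(\alpha,\alpha')\,\partial^k_\alpha\partial^{k'}_{\alpha'},
\]
where $\partial_\alpha^k$ differentiates in $\cH^k(\alpha)$, and $\mathsf m$ and $\mathsf c$ are the differences of the means and covariances of $U_1$ and $U_0$:
\begin{align*}
\mathsf m&=\sum_{i\in S}x_ia_i\ip{\sigma-c}{\hat c},\\
\mathsf c^{kk'}&=\sum_{i\in S}x_ix_i'\ip{\sigma^\perp}{\sigma'^\perp}+\E V(x)V(x')\qquad(k\ne k'),\\
\mathsf c^{kk}&=-\eta^2\sum_{i\in S}x_ix_i'\big(1+\ip\sigma{\hat c}\ip{\sigma'}{\hat c}\big)+\E V(x)V(x')+\Big(\Lambda+\sum_l\xi_l\xi_l'\Big)\ip{\Phi(x)^\bullet}{\Phi(x')^\bullet}.
\end{align*}
Expand these kernels into monomials in the new spins. This writes $\cD$ as a sum of \emph{elementary terms}. Each has fixed copy labels, and its kernel is a product of at most $2P$ new spins and a function of $(x^\circ,x'^\circ)$.

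The sup norms of all these kernels sum to at most $C(r\ell R^2+r^2\ell)\le R^5$. Apart from $\mathsf m$ and the sum over $i$ in $\mathsf c^{kk'}$ for $k\neq k'$, they sum to at most $Cr^2\ell\eta^2\le\eta$. This uses \eqref{eq:V} and $C(\Lambda+N)\ell/n\le\eta^2$.

Apply a product of $j\le D$ elementary terms to $\prod_k\cF(\cH^k)$. The result is a sum of at most $(4D)^{2j}$ expressions of the form
\begin{equation}\label{eq:replica}
\pm\prod_k\varphi^{(i_k)}\Big(\log\sum_\alpha e^{\cH^k(\alpha)}-u\Big)\sum_{\alpha^1,\dots,\alpha^r}\ \prod_k\Psi(x^k)e^{\cH^k(\alpha^k)}\cdot\langle\kappa\rangle,\qquad i_k\le2D.
\end{equation}
In this formula $\kappa$ is the product of the $j$ kernels. Each argument of $\kappa$ with label $k$ is either the \emph{root} $\alpha^k$ or a sample from the Gibbs measure proportional to $e^{\cH^k}$. The brackets average over at most $2j$ such samples, which are independent.

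This follows by induction on the number of derivatives. Suppose a copy already carries $q$ samples. A further derivative hits the weight of the root, one of the $q$ sample weights, one of the $q$ normalizations, or $\varphi$. It thus produces $2q+2\le4D$ terms and adds at most one sample.

\subsection{The remainder}

\begin{lemma}\label{lem:remainder}
For all $\tau\in[0,1]$, we have $|\Xi^{(D)}(\tau)|\le R^{-12r\ell}|G|^r$.
\end{lemma}

\begin{proof}
Call a family of configurations with copy labels \emph{exceptional} if some member has $|\ip{\sigma-c}{\hat c}|>\eta$, or if two members with different labels have $|\ip{\sigma^\perp}{\sigma'^\perp}|>b\eta$. Note that $\ip{\sigma^\perp}{\sigma'^\perp}=\ip{\sigma-c}{\sigma'^\perp}$. So regularity shows that the exceptional $r$-tuples, with one member per copy, have $G^{\otimes r}$-mass at most $r^2e^{-R^6}|G|^r$.

Fix $(\alpha^1,\dots,\alpha^r)$ and consider the Gaussian variable $\sum_kU_\tau^k(\alpha^k)$. Its mean and variance are always at most $CR^5$, and $\|\Psi\|_\infty^r\le e^{CR^5}$. If the tuple is not exceptional, its variance is at most $Cr\ell$. Its mean is then within $1$ of $\sum_{k,i}\theta_ix_i^k$, and the exponential of this last sum is cancelled by $\prod_k|\Psi(x^k)|$. Using \eqref{eq:common}, we obtain
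\begin{align*}
I_2&:=\|\Psi\|_\infty^r\ \E\sum_{(\alpha^k)\text{ exceptional}}\ \prod_k\Omega^k\one_{\cC^k}e^{\cH^k(\alpha^k)}\le e^{-R^6/2}|G|^r,\\
I_1&:=\E\sum_{(\alpha^k)}\prod_k\Omega^k\one_{\cC^k}|\Psi(x^k)|e^{\cH^k(\alpha^k)}\le C^{r\ell}|G|^r.
\end{align*}

Now split \eqref{eq:replica} according to whether the family of all roots and samples is exceptional. On non-exceptional families, the sup norms of the elementary kernels sum to at most $R^5\eta$. So these families contribute at most $(4D)^{2D}(R^5\eta)^DI_1$ in total.

An exceptional family is witnessed by one member, or by two members in different copies. There are at most $(r+2D)^2$ choices of witness. If a witness in copy $k$ is a sample, we bound the sum over the root of that copy by $\|\Psi\|_\infty\sum_\alpha e^{\cH^k(\alpha)}$. This cancels the normalization of the sample and turns it into a root. So exceptional families contribute at most $(4D)^{2D}R^{5D}(r+2D)^2I_2$.

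Since $D\le R^2$ and $r\ell=4PD$, the two contributions add up to at most
\[
(R^{10}\eta)^D|G|^r\le R^{-50PD}|G|^r\le R^{-12r\ell}|G|^r.\qedhere
\]
\end{proof}

\subsection{The Taylor coefficients}

We use the following standard consequence of Hoeffding's decomposition; compare \cite{DKS}.

\begin{lemma}\label{lem:sym}
Let $\Theta$ be a symmetric function of i.i.d.\ variables $\omega_1,\dots,\omega_M$ with $|\Theta|\le1$, and let $f_1,\dots,f_q$ have mean zero, where $1\le q\le M$. Then
\[
\Big|\E\Big[\Theta\prod_{i\le q}f_i(\omega_i)\Big]\Big|\le(q/M)^{q/2}\prod_i\|f_i\|_2.
\]
\end{lemma}

\begin{proof}
The functions $\prod_if_i(\omega_{j_i})$ with $j_1<\dots<j_q$ are orthogonal and have the same inner product with $\Theta$. There are $\binom Mq\ge(M/q)^q$ of them. Apply Bessel's inequality.
\end{proof}

\begin{lemma}\label{lem:coeff}
For $0\le j<D$, we have $|\Xi^{(j)}(0)|\le R^{-12r\ell}|G|^r$.
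\end{lemma}

\begin{proof}
Fix one expression \eqref{eq:replica}. Say that a new spin is \emph{touched in copy $k$} if it appears in $\kappa$ through an argument with label $k$. Let $q_k$ be the number of spins of $S$ that are untouched in copy $k$. Then
\[
\sum_kq_k\ge r\ell-2PD=r\ell/2.
\]
Also, every copy has at least $N/2$ untouched ghosts.

The \emph{reduction} $\bar\alpha$ of a configuration in copy $k$ consists of $x^\circ$ and the spins touched in that copy. The kernel $\kappa$ depends only on reductions, and at $\tau=0$ the copies are independent. So the expectation of \eqref{eq:replica} is the integral of $\kappa$ against a product of signed measures, one for each copy, on the reductions of its root and samples. We claim that the $k$-th measure has total variation at most
\begin{equation}\label{eq:tv}
C^\ell(R^3\eta)^{q_k}|G|.
\end{equation}
Given this, $|\Xi^{(j)}(0)|\le(16R^9)^jC^{r\ell}(R^3\eta)^{r\ell/2}|G|^r$. The lemma follows because $j\le r\ell/8$ and $R^3\eta\le R^{-117}$.

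To prove \eqref{eq:tv}, drop the index $k$ and integrate a test function $\kappa'$ of the reductions with $|\kappa'|\le1$. The result is
\begin{equation}\label{eq:onecopy}
\E\Big[\Omega\sum_\alpha\Psi(x)e^{\cH(\alpha)}\,\Theta_{\bar\alpha}\Big],\qquad
\Theta_{\bar\alpha}=\varphi^{(i_k)}\Big(\log\sum_{\alpha'}e^{\cH(\alpha')}-u\Big)\big\langle\kappa'(\bar\alpha,\cdot)\big\rangle,
\end{equation}
and $|\Theta_{\bar\alpha}|\le\one_\cC$. At $\tau=0$, every new spin, real or ghost, enters $\cH$ in the same way. It multiplies $\vartheta+\ip\zeta\sigma$ for its own pair $(\vartheta,\zeta)$, and summing it out leaves a factor $2\cosh(\vartheta+\ip\zeta\sigma)$. Hence \emph{$\Theta_{\bar\alpha}$ is a symmetric function of the pairs of all untouched new spins}.

Fix $\bar\alpha$, which fixes the vector $\sigma$ of the root. Condition on $W$ and on the pairs of the touched spins, and sum \eqref{eq:onecopy} over the untouched spins of the root. Let $\Gamma=\cN(0,R^6)\otimes\cN(0,I)$. Each untouched ghost, together with its factor $e^{-b^2/2}/(2\cosh\vartheta)$ from $\Omega$, is integrated against $e^{-(b^2-b_\circ^2)/2}\le1$ times the probability measure
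\[
\Gamma_\sigma=e^{-b_\circ^2/2}\,\frac{\cosh(\vartheta+\ip\zeta\sigma)}{\cosh\vartheta}\ \Gamma.
\]
Each untouched $i\in S$ is integrated against the signed measure $2\sinh(\vartheta-\theta_i+\ip\zeta\sigma)\,\tilde\Gamma_i$, where $\tilde\Gamma_i$ is the law of $(\tilde\vartheta_i,\tilde\zeta_i)$. Let $f_i$ be the density of this signed measure with respect to $\Gamma_\sigma$.

Under $\tilde\Gamma_i$, the argument of $\sinh$ is a centered Gaussian of variance at most $C$. So $f_i$ has mean zero under $\Gamma_\sigma$. Since $|\theta_i|\le R^3$, comparing Gaussian densities gives $\tilde\Gamma_i\le3R^3\eta^{-2}\,\Gamma$. Also $\Gamma\le Ce^{|\ip\zeta\sigma|}\,\Gamma_\sigma$. Therefore
\[
\|f_i\|^2_{L^2(\Gamma_\sigma)}\le CR^3\eta^{-2}\,\E_{\tilde\Gamma_i}\Big[\sinh^2\big(\vartheta-\theta_i+\ip\zeta\sigma\big)\,e^{|\ip\zeta\sigma|}\Big]\le CR^3\eta^{-2}.
\]
We apply Lemma~\ref{lem:sym} with $q=q_k\le R$ and $M\ge N/2=\eta^{-4}/2$. It bounds the integral over all untouched pairs by
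\[
(CR^4\eta^2)^{q_k/2}\,\one_\cC\le(R^3\eta)^{q_k}\,\one_\cC,
\]
and this bound is trivial if $q_k=0$.

We finish by integrating the remaining variables in absolute value. Each touched $i\in S$ contributes $\E\,2\cosh(\tilde\vartheta_i-\theta_i+\ip{\tilde\zeta_i}\sigma)\le C$. Each touched ghost contributes at most $1$. As in \eqref{eq:common}, the integral over $W$ together with the weight $w_y^\circ(x^\circ)$ gives at most $G(x^\circ)$. Summing over $x^\circ$ proves \eqref{eq:tv}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cavity}]
By Taylor's theorem and Lemmas~\ref{lem:remainder} and~\ref{lem:coeff},
\[
\E F^r=\Xi(1)\le\sum_{j=0}^D\frac{R^{-12r\ell}|G|^r}{j!}\le R^{-10r\ell}|G|^r.\qedhere
\]
\end{proof}

\end{document}
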